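\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Universal iISS gains and backward stability]{Universal integral input-to-state gains and backward stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

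\begin{abstract}
A linear system that is input-to-state stable with respect to $L^\infty$ is also integral input-to-state stable, but the gain under the integral depends on the control operator. We characterize the exponentially stable semigroups on Hilbert spaces for which one gain serves all such systems with scalar input. Such a universal gain forces a backward estimate $\|T(t)x\|\le g(t)\|T(1)x\|$ with $g\in L^2(0,1)$. A slightly stronger condition on $g$ is sufficient, and examples show that neither condition on $g$ can be improved. The quadratic gain is universal if and only if the semigroup is left-invertible. If the generator is unbounded, every universal gain grows at least like $s\sqrt{\log s}$, and this order is attained.
\end{abstract}

\maketitle

\section{Introduction}

A stability estimate for a control system has to specify how the size of the input is measured. Consider
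\begin{equation}\label{sys}
\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0,
\end{equation}
where $A$ generates an exponentially stable $C_0$-semigroup $(T(t))_{t\ge0}$ on $X$ and $B$ may be unbounded. \emph{Input-to-state stability} (ISS) bounds the state in terms of $x_0$ and the supremum norm of $u$. \emph{Integral input-to-state stability} (iISS) asks instead for
\begin{equation}\label{iiss}
\|x(t)\|\le M\e^{-\omega t}\|x_0\|+\theta\Big(\int_0^t\mu(\|u(s)\|)\,ds\Big)
\end{equation}
for all bounded inputs, with comparison functions $\theta$ and $\mu$. We call $\mu$ a \emph{gain}. Both notions are due to Sontag \cite{So89,So98}; the infinite-dimensional theory is surveyed in \cite{MP}.

Jacob, Nabiullin, Partington and Schwenninger \cite{JNPS} proved that iISS is equivalent to ISS with respect to some Orlicz space. They deduced that ISS and iISS coincide for parabolic diagonal systems with scalar input, and gave such a system for which no power $s^p$ is a gain. The equivalence of ISS and iISS was extended in \cite{JSZ,JPPRS,PS}, and Arora, Preu{\ss}ler and Schwenninger \cite{APS} have now proved it for all systems \eqref{sys}. As noted in \cite[Remarks~2.2]{APS}, the Orlicz space, and with it the gain, depends on $B$. There is one known general class on which this dependence disappears. Jacob, Partington, Pott, Rydhe and Schwenninger \cite{JPPRS} showed that for groups and left-invertible semigroups on Hilbert spaces one can always take $\mu(s)=s^2$.

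The purpose of this paper is to determine how far these results can be made independent of the control operator. We call $\mu$ a \emph{universal gain} for $A$ if it is a gain of every ISS system \eqref{sys} with scalar input, where $\theta$ may still depend on $B$. On Hilbert spaces, the existence of such a gain turns out to be a question about solving $\dot x=Ax$ backward in time. The relevant quantity is
\begin{equation}\label{g}
g(t)=\inf\{K\ge0 : \|T(t)x\|\le K\|T(1)x\|\ \text{for all } x\in X\},\qquad 0<t\le1,
\end{equation}
with $\inf\emptyset=\infty$. The semigroup is left-invertible precisely when $g$ is bounded. We show that
\[
\sum_{k\ge1}2^{-k/2}g(2^{-k})<\infty
\ \Longrightarrow\ \text{a universal gain exists}
\ \Longrightarrow\ \int_0^1g(t)^2\,dt<\infty ,
\]
and that both conditions on $g$ are optimal. We also prove the converse of the theorem from \cite{JPPRS}: the gain $s^2$ is universal only for left-invertible semigroups. No normality, contractivity or functional calculus is assumed. To our knowledge, these are the first necessary conditions of this kind. Table~\ref{tab} lists some consequences.

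\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
semigroup & universal gains\\ \hline\hline
$g$ bounded & $s^2$, and only in this case\\
$g(t)\asymp t^{-\alpha}$, $0<\alpha<1/2$ & $s^p$ if and only if $p>2/(1-2\alpha)$\\
$g\notin L^2(0,1)$ & none\\
$A$ unbounded & none of smaller order than $s\sqrt{\log s}$\\ \hline
\end{tabular}
\medskip
\caption{Exponentially stable semigroups on Hilbert spaces.}\label{tab}
\end{table}

Section~\ref{s2} introduces the setting and relates admissibility for different exponents. In Section~\ref{s3} we characterize the existence of a universal gain by a resolvent inequality and prove the backward estimates. The main step is to represent an arbitrary state as the response of a suitable control vector, and then to merge many such vectors into one.

Section~\ref{s4} contains the lower bounds for unbounded generators. In particular, for each fixed unbounded generator in \cite[Theorem~4.1]{JNPS}, any prescribed gain fails for a generic control vector. The examples in Section~\ref{s5} show that the conditions on $g$ and the order $s\sqrt{\log s}$ are sharp. The classical results that we use are stated in the Appendix.

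\section{Universal gains for infinite-dimensional systems}\label{s2}

\subsection{The setting and definitions}

Unless stated otherwise, $X\neq\{0\}$ and $U$ are complex Hilbert spaces, and $A$ generates a $C_0$-semigroup on $X$ with
\[
\|T(t)\|\le M\e^{-\omega t},\qquad M\ge1,\quad\omega>0 .
\]
We keep the symbols $T(t)$, $A$ and $R(\lambda)=(\lambda-A)^{-1}$ for the extensions to the extrapolation space $X_{-1}$, and put $\|x\|=\infty$ for $x\in X_{-1}\setminus X$. Functions on $(0,\infty)$ are extended by zero. The letter $C$ denotes constants that may depend on the semigroup and on the exponents, and $\E$ is the average over independent signs.

Let $B\in\calL(U,X_{-1})$ and denote \eqref{sys} by $\Sigma(A,B)$. For $1\le p\le\infty$ and $u\in L^p(0,\infty;U)$ put
\[
\Theta_Bu=\int_0^\infty T(s)Bu(s)\,ds\in X_{-1},\qquad N_p(B)=\sup_{\|u\|_p\le1}\|\Theta_Bu\| .
\]
For every $a>0$ we have
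\begin{equation}\label{split}
\Theta_Bu=\sum_{k\ge0}T(ka)\,\Theta_B\big(\chi_{(0,a)}u(\cdot+ka)\big).
\end{equation}
Hence, up to a constant depending on $a$, it suffices to test $N_p(B)$ on inputs supported in $[0,a]$. In particular, $N_q(B)\le CN_p(B)$ for $p\le q$. The operator $B$ is \emph{$L^p$-admissible} if $N_p(B)<\infty$. By \cite[Proposition~2.10]{JNPS}, this is equivalent to $L^p$-ISS.

For $U=\C$ we identify $B$ with a vector $b\in X_{-1}$. As in \cite[Remark~4.6]{JNPS}, let
\[
\fb_p=\{b\in X_{-1}:N_p(b)<\infty\}.
\]
Since $\|A^{-1}b\|=\|\Theta_b1\|\le N_\infty(b)$, the space $(\fb_p,N_p)$ is complete, and $X\subset\fb_p\subset X_{-1}$ continuously. For $b\in X$, with $p'$ the conjugate exponent,
\begin{equation}\label{dual}
N_p(b)=\sup_{\|y\|\le1}\|\langle T(\cdot)b,y\rangle\|_{p'} .
\end{equation}

The class $\calK$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\calK_\infty$ of its unbounded members. A \emph{Young function} is a convex $\Phi\in\calK$ such that $\Phi(s)/s$ tends to $0$ at $0$ and to $\infty$ at $\infty$. The Orlicz space $E_\Phi(0,1;U)$ is the closure of the bounded functions in the norm
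\[
\|u\|_\Phi=\inf\Big\{k>0:\int_0^1\Phi(\|u(s)\|/k)\,ds\le1\Big\}.
\]
Again by \cite[Proposition~2.10]{JNPS}, $\Sigma(A,B)$ is $E_\Phi$-ISS if and only if $\Theta_B$ is bounded from this space to $X$.

\begin{definition}
A function $\mu\in\calK$ is a \emph{gain} of $\Sigma(A,B)$ if there is $\theta\in\calK_\infty$ such that
\[
\|\Theta_Bu\|\le\theta\Big(\int_0^\infty\mu(\|u(s)\|)\,ds\Big)
\]
for all bounded $u$ with compact support. It is a \emph{universal gain} for $A$ if it is a gain of $\Sigma(A,b)$ for every $b\in\fb_\infty$.
\end{definition}

Reflecting the input shows that this agrees with \eqref{iiss}. For $1\le p<\infty$, homogeneity and density show that $s^p$ is a gain if and only if $N_p(B)<\infty$. Thus $s^p$ is universal if and only if $\fb_p=\fb_\infty$.

\begin{rem}\label{reg}
For $b\in X_{-1}$ and $r>0$, the vector $b_r=rR(r)b$ lies in $X$, and $\Theta_{b_r}u=rR(r)\Theta_bu\to\Theta_bu$ in $X_{-1}$ as $r\to\infty$. Moreover, $\|rR(r)\|\le M$, and closed balls of $X$ are closed in $X_{-1}$ by reflexivity. Hence an inequality $N_p(b)\le KN_q(T(\tau)b)$, $\tau\ge0$, that holds for all $b\in X$ extends to all $b\in X_{-1}$ with constant $MK$.
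\end{rem}

\subsection{Relations between the admissibility norms}

\begin{proposition}
If $\fb_p=\fb_q$ for some $1\le p<q<\infty$, then $\fb_p=\fb_\infty$.
\end{proposition}
\begin{proof}
By the open mapping theorem, \eqref{dual} and H\"older's inequality,
\[
N_p(b)\le CN_q(b)\le CN_p(b)^{p/q}N_\infty(b)^{1-p/q},\qquad b\in X .
\]
So $N_p\le CN_\infty$ on $X$, and Remark~\ref{reg} applies.
\end{proof}

The spaces $\fb_p$ therefore increase strictly below the \emph{critical exponent}
\[
p_A=\inf\{p\in[1,\infty]:\fb_p=\fb_\infty\}
\]
and are constant above it.

The next lemma concerns
\[
m_B(t)=N_2(T(t)B)=\sup\{\|\Theta_Bu\|:\|u\|_2\le1,\ \operatorname{supp}u\subset[t,\infty)\}.
\]
Its proof tests admissibility on exponentials and uses dyadic time intervals. These ideas are familiar from \cite{We,HW,Zw,JPPRS}.

\begin{lemma}\label{smooth}
Let $B$ be $L^\infty$-admissible.
\begin{enumerate}[label=(\roman*)]
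\item We have $m_B(1)\le CN_\infty(B)$ and $m_B(2)\le C\sup_{\xi\in\R}\|R(i\xi)T(1)B\|$.
\item Let $2<p\le\infty$ and $1/\rho=1/2-1/p$. If $t_k\in(0,1]$ and $t_{k+1}\le t_k/2$, then
\[
\sum_kt_k\,m_B(t_k)^\rho\le CN_p(B)^\rho .
\]
In particular, $m_B(t)\le Ct^{-1/\rho}N_p(B)$ for $0<t\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $a>0$ let
\[
d(a)=\sup\{\|\Theta_B(\chi_{(a,4a)}\e^{i\xi\cdot}v)\|:\xi\in\R,\ \|v\|\le1\}\le N_\infty(B).
\]
Let $u\in L^2$ be supported in $[2a,4a]$. Expand the $3a$-periodic extension $\tilde u$ of $u|_{(a,4a)}$ as $\sum_ne_nv_n$, where $e_n(s)=\e^{2\pi ins/(3a)}$ and $v_n\in U$. In $X_{-1}$ we have
\[
z(\sigma):=\Theta_B\big(\chi_{(a,4a)}\tilde u(\cdot+\sigma)\big)=\sum_ne_n(\sigma)\,\Theta_B(\chi_{(a,4a)}e_nv_n).
\]
Parseval's identity in $X$ and $U$ gives $\int_0^{3a}\|z(\sigma)\|^2d\sigma\le d(a)^2\|u\|_2^2$. For $0<\sigma<a$ we have $\chi_{(a,4a)}\tilde u(\cdot+\sigma)=u(\cdot+\sigma)$, so that $\Theta_Bu=T(\sigma)z(\sigma)$. Averaging over these $\sigma$ yields
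\begin{equation}\label{loc}
\|\Theta_Bu\|\le Ma^{-1/2}d(a)\|u\|_2 .
\end{equation}
By \eqref{split}, it follows that $m_B(1)\le Cd(1/2)$ and $m_B(2)\le Cd(1)$. This proves (i), because
\[
\Theta_B(\chi_{(1,4)}\e^{-i\xi\cdot}v)=\big(\e^{-i\xi}-\e^{-4i\xi}T(3)\big)R(i\xi)T(1)Bv .
\]

For (ii), let $D_j=2^{j/p}d(2^{-j})$, $j\ge1$, and let $u_j$ be any of the test functions defining $d(2^{-j})$. At most two $u_j$ are nonzero at any point. Hence $\|\sum_j\eps_j\alpha_j2^{j/p}u_j\|_p\le6\|\alpha\|_p$ for all signs $\eps_j$ and all finitely supported $\alpha\ge0$. Averaging over the signs gives
\[
\sum_j\alpha_j^2D_j^2\le36N_p(B)^2\|\alpha\|_p^2,
\]
that is, $\|D\|_\rho\le6N_p(B)$. Splitting $[2^{-k},1]$ dyadically and using \eqref{loc}, we find
\[
2^{-k/\rho}m_B(2^{-k})\le C\sum_{j=1}^{k+1}2^{-(k-j)/\rho}D_j,\qquad k\ge0 .
\]
Young's convolution inequality shows that $\sum_{k\ge0}2^{-k}m_B(2^{-k})^\rho\le CN_p(B)^\rho$. Finally, the $t_k$ lie in distinct intervals $[2^{-j},2^{-j+1})$, and $m_B(t)\le Mm_B(s)$ for $s\le t$.
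\end{proof}

Let $c_B(\delta)$ be the supremum of $\|\Theta_Bu\|$ over all $u$ supported in $[0,\delta]$ with $\|u\|_\infty\le1$. The following is a uniform version of the de la Vall\'ee Poussin argument in \cite{PS}.

\begin{lemma}\label{common}
Let $\mathcal B$ be a family of control operators such that $N_\infty(B)\le1$ for $B\in\mathcal B$ and $\sup_{B\in\mathcal B}c_B(\delta)\to0$ as $\delta\searrow0$. Then there is a Young function $\Phi$ such that every $\Sigma(A,B)$, $B\in\mathcal B$, has gain $\Phi$ and is $E_\Phi$-ISS.
\end{lemma}
\begin{proof}
Let $\beta(\delta)\le1$ be the supremum of $\|\Theta_Bu\|$ over $B\in\mathcal B$ and all $u$ with $\|u\|_\infty\le1$ that vanish outside a set of measure $\delta$. By Lemma~\ref{smooth}(ii),
\[
\beta(\delta)\le\sup_{B\in\mathcal B}c_B(t)+C(\delta/t)^{1/2},\qquad0<t\le1,
\]
so $\beta(\delta)\to0$ as $\delta\searrow0$. For $n\ge1$ choose $\delta_n>0$ with $\beta(\delta_n)\le4^{-n}$, and take a Young function with $\Phi(2^n)\ge n/\delta_n$. Let $u$ be bounded with $\int\Phi(\|u\|)\le a$. Decomposing $u$ along the sets $\{2^n<\|u\|\le2^{n+1}\}$ gives
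\[
\|\Theta_Bu\|\le\theta_0(a):=\sum_{n\in\Z}2^{n+1}\beta\big(a/\Phi(2^n)\big).
\]
The $n$th term is at most $2^{n+1}$, and at most $2^{1-n}$ if $n\ge\max\{a,1\}$. Thus $\theta_0$ is finite and nondecreasing, and it tends to $0$ at $0$ by dominated convergence. It is majorized by the $\calK_\infty$-function $\theta(a)=a+\int_1^2\theta_0(a\sigma)\,d\sigma$, so $\Phi$ is a gain. Taking $a=1$ gives $\|\Theta_Bu\|\le\theta(1)\|u\|_\Phi$ for bounded $u$ on $(0,1)$, and by density for $u\in E_\Phi$.
\end{proof}

\section{Universal gains from the viewpoint of backward stability}\label{s3}

We state three theorems and prove them after two lemmas.

\begin{theorem}\label{T1}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $A$ has a universal gain.
\item There is a Young function $\Phi$ such that $\Sigma(A,b)$ is $E_\Phi$-ISS for all $b\in\fb_\infty$.
\item There is $K$ such that $N_\infty(b)\le KN_\infty(T(1)b)$ for all $b\in\fb_\infty$.
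\item There is $K$ such that, for all $x,y\in X$,
\[
\int_0^\infty|\langle T(t)x,y\rangle|\,dt\le K\|y\|\sup_{\xi\in\R}\|R(i\xi)T(1)x\| .
\]
\end{enumerate}
If these conditions fail, then for each $\mu\in\calK$ the vectors $b$ for which $\mu$ is a gain of $\Sigma(A,b)$ form a meagre subset of $\fb_\infty$.
\end{theorem}

\begin{theorem}\label{T2}
The gain $s^2$ is universal, that is, $\fb_2=\fb_\infty$, if and only if the semigroup is left-invertible, that is, $\|x\|\le K\|T(1)x\|$ for some $K$ and all $x\in X$.
\end{theorem}

The ``if'' part is the result from \cite{JPPRS} mentioned above. To treat the remaining exponents together, we say that $A$ has \emph{property $(U_p)$}, $p<\infty$, if $s^p$ is a universal gain, and \emph{property $(U_\infty)$} if it has some universal gain.

\begin{theorem}\label{T3}
Let $2<p\le\infty$, $1/\rho=1/2-1/p$, and let $g$ be given by \eqref{g}.
\begin{enumerate}[label=(\roman*)]
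\item If $A$ has property $(U_p)$, then $g(t)\le Ct^{-1/\rho}$ on $(0,1]$ and $g\in L^\rho(0,1)$.
\item If
\begin{equation}\label{suff}
\sum_{k\ge1}\big(2^{-k/\rho}g(2^{-k})\big)^{p'}<\infty,
\end{equation}
then $A$ has property $(U_p)$. In this case one gain, equal to $s^p$ if $p<\infty$, serves all $L^\infty$-admissible control operators with Hilbert input spaces.
\end{enumerate}
\end{theorem}

\begin{rem}
Let $\alpha=\limsup_{t\searrow0}\log g(t)/\log(1/t)\in[0,\infty]$. By Theorem~\ref{T3},
\[
\max\{p_A,2\}=\frac2{1-2\alpha}\quad\text{if }\alpha<\tfrac12,\qquad p_A=\infty\quad\text{otherwise}.
\]
Part (i) also shows that a universal gain forces $T(1)$ to be injective, which excludes nilpotent semigroups. It further gives $\e^{-\Re\lambda/2}\le g(1/2)<\infty$ for all eigenvalues $\lambda$ of $A$. So if $A$ has a Riesz basis of eigenvectors, then either it generates a group and $s^2$ is universal, or it has no universal gain.
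\end{rem}

The proofs use the seminorms
\[
\|x\|_*^2=\int_1^\infty\|T(s)x\|^2ds,\qquad N_*(b)=\sup_{\|u\|_2\le1}\|\Theta_bu\|_*,\qquad x,b\in X .
\]
The semigroup is contractive for $\|\cdot\|_*$, and $M^{-1}\|T(2)x\|\le\|x\|_*\le C\|T(1)x\|$. Hence, by Lemma~\ref{smooth}(i),
\begin{equation}\label{star}
M^{-1}m_b(2)\le N_*(b)\le CN_\infty(b).
\end{equation}

For $\nu=c\delta_0+f$ with $c\in\C$ and $f\in L^2(0,\infty)$, we write
\[
\nu(T)x=cx+\int_0^\infty f(s)T(s)x\,ds,\qquad\hat\nu(\xi)=c+\int_0^\infty\e^{i\xi s}f(s)\,ds .
\]
The function $Y_x=\chi_{(1,\infty)}T(\cdot)x$ lies in $L^1\cap L^2(\R;X)$, and $\int\e^{-i\xi s}Y_x(s)\,ds=\e^{-i\xi}R(i\xi)T(1)x$. For $s>1$ we have $T(s)\nu(T)x=\int Y_x(s+r)\,d\nu(r)$. Enlarging the range of $s$ to $\R$ and applying Plancherel's theorem, we obtain for finite sums
\begin{equation}\label{transfer}
\Big\|\sum_k\nu_k(T)x_k\Big\|_*^2\le\frac1{2\pi}\int_\R\Big\|\sum_k\hat\nu_k(\xi)R(i\xi)T(1)x_k\Big\|^2d\xi .
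\end{equation}
Equality holds for a single term with $\nu=\delta_0$.

The first lemma is an application of classical spectral factorization.

\begin{lemma}\label{factor}
For $x\in D(A^2)$ and $\eps>0$ there are $b\in X$ and $v\in L^2(0,\infty)$ with
\[
x=\Theta_bv,\qquad N_*(b)\le1,\qquad\|v\|_2^2\le\|x\|_*^2+\eps .
\]
\end{lemma}
\begin{proof}
Let $W(\xi)=\|R(i\xi)T(1)x\|^2$. Since $x\in D(A)$, the function $(1+\xi^2)W(\xi)$ is bounded. By Theorem~\ref{outer} there is $h$ with $h,1/h\in H^\infty$ and $|h(\xi)|^2=(1+\xi^2)W(\xi)+\eps$, and there are $v,\kappa\in L^2(0,\infty)$ with
\[
\hat v(\xi)=\frac{h(\xi)}{1-i\xi},\qquad\hat\kappa(\xi)=\frac1{(1-i\xi)h(\xi)} .
\]
Then $|\hat v|^2\ge W$, $\|v\|_2^2=\|x\|_*^2+\eps/2$ and $(v*\kappa)(s)=s\e^{-s}$. Put $b=\kappa(T)(I-A)^2x$. Exponential stability justifies the use of Fubini's theorem, which gives $\Theta_bv=R(1)^2(I-A)^2x=x$.

Let $u\in C_c^\infty(0,\infty)$. Integration by parts shows that $\Theta_bu=f(T)x$, where $f=\kappa*(u+2u'+u'')\in L^2(0,\infty)$. Since $\hat f=\hat u/\hat v$, inequality \eqref{transfer} yields
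\[
\|\Theta_bu\|_*^2\le\frac1{2\pi}\int_\R|\hat u|^2\frac W{|\hat v|^2}\,d\xi\le\|u\|_2^2 .
\]
As $b\in X$, this extends by continuity to all $u\in L^2$.
\end{proof}

The second lemma merges any number of control vectors without increasing $N_*$.

\begin{lemma}\label{glue}
Let $\lambda_1,\dots,\lambda_n$ have positive real parts, and put
\[
F_k=(\Re\lambda_k)R(\lambda_k),\qquad V_k=F_k\prod_{j<k}(I-F_j).
\]
Then $F_k$ and $I-F_k$ are contractive for $\|\cdot\|_*$, and
\[
N_*\Big(\sum_{k=1}^nV_k^2b_k\Big)\le\max_kN_*(b_k),\qquad b_1,\dots,b_n\in X .
\]
\end{lemma}
\begin{proof}
The operator $F_k$ has the form $\nu(T)$ with $\hat\nu(\xi)=\varphi_k(\xi):=\Re\lambda_k/(\lambda_k-i\xi)$. We have $|\varphi_k|^2+|1-\varphi_k|^2=1$ on $\R$, so the first claim follows from \eqref{transfer}. Further, $V_k=\nu_k(T)$ with $\hat\nu_k=\varphi_k\prod_{j<k}(1-\varphi_j)$, and
\[
\sum_k|\hat\nu_k|^2=1-\prod_k|1-\varphi_k|^2\le1 .
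\]
Let $b=\sum_kV_k^2b_k$ and $u\in L^2$. Then $\Theta_bu=\sum_k\nu_k(T)\Theta_{b_k}(\nu_k*u)$. By \eqref{transfer} and the Cauchy--Schwarz inequality,
\[
\|\Theta_bu\|_*^2\le\sum_k\|\Theta_{b_k}(\nu_k*u)\|_*^2\le\max_kN_*(b_k)^2\sum_k\|\nu_k*u\|_2^2 .
\]
The last sum is at most $\|u\|_2^2$.
\end{proof}

We shall use two auxiliary conditions, the second for $2\le p\le\infty$:
\begin{gather}
\lim_{\delta\searrow0}\ \sup\{c_b(\delta):N_\infty(b)\le1\}=0,\tag{Z}\label{Z}\\
N_p(b)\le CN_*(b)\quad\text{for all }b\in X.\tag{$P_p$}
\end{gather}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) or (ii) $\Rightarrow$ \eqref{Z}: Suppose that $\mu$ is a gain for all $b$ in a nonmeagre subset of $\fb_\infty$, and let $\delta_n=\min\{1,1/\mu(n)\}$. For each such $b$ we have $\sup_nn\,c_b(\delta_n)\le\theta(1)<\infty$. The maps $b\mapsto n\,c_b(\delta_n)$ are continuous seminorms on $\fb_\infty$. By the Banach--Steinhaus theorem they are uniformly bounded, which gives \eqref{Z}. Under (ii), the same argument applies with $\Phi$ in place of $\mu$. Once the equivalences are established, this also proves the last assertion of the theorem.

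\eqref{Z} $\Rightarrow$ (i) and (ii): This is Lemma~\ref{common}, since scaling $b$ does not affect its gains or $E_\Phi$-ISS.

\eqref{Z} $\Rightarrow$ (iii): Choose $n\in\N$ with $c_b(1/n)\le N_\infty(b)/2$ for all $b\in\fb_\infty$. From
\[
N_\infty(b)\le c_b(1/n)+N_\infty(T(1/n)b)
\]
we get $N_\infty(b)\le2N_\infty(T(1/n)b)$. Now iterate $n$ times.

(iii) $\Rightarrow$ (iv) and $(P_\infty)$: For $b\in X$ we have $N_\infty(b)\le K^2N_\infty(T(2)b)\le Cm_b(2)$. Then \eqref{dual} and Lemma~\ref{smooth}(i) give (iv), and \eqref{star} gives $(P_\infty)$.

(iv) $\Rightarrow$ (iii): Use \eqref{dual}, the identity $R(i\xi)T(1)x=\Theta_{T(1)x}\e^{-i\xi\cdot}$ and Remark~\ref{reg}.

$(P_\infty)\Rightarrow$ \eqref{Z}: Suppose that \eqref{Z} fails. Then there is $\eta>0$ such that for every $\delta>0$ we can find $b$ and $u$ with
\begin{equation}\label{bad}
b\in X,\quad N_\infty(b)\le1,\quad\|u\|_\infty\le1,\quad\operatorname{supp}u\subset(0,\delta],\quad\|\Theta_bu\|>2\eta .
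\end{equation}
Here we have first replaced $b\in\fb_\infty$ by $rR(r)b/M$ with $r$ large, and then set $u$ equal to zero near $0$.

We choose pairs $(b_k,u_k)$ as in \eqref{bad} and numbers $\lambda_k>0$ recursively, so that the $u_k$ have disjoint supports and, in the notation of Lemma~\ref{glue},
\begin{equation}\label{diag}
\|V_k^2\Theta_{b_k}u_k\|>\eta .
\end{equation}
Given the choices for $j<k$, write $\prod_{j<k}(I-F_j)^2=I+q(T)$ with $q\in L^1\cap L^\infty$. Take $\delta$ so small that $\delta\|q\|_\infty\le\eta$ and $(0,\delta]$ misses the earlier supports, and choose $(b_k,u_k)$ for this $\delta$. Then
\[
\|q(T)\Theta_{b_k}u_k\|=\|\Theta_{b_k}(q*u_k)\|\le\|q*u_k\|_\infty\le\eta .
\]
Since $\lambda R(\lambda)\to I$ strongly as $\lambda\to\infty$, \eqref{diag} holds for large $\lambda_k$.

Now let $b=\sum_{j\le n}\eps_jV_j^2b_j$ and $u=\sum_{k\le n}\eps_k'u_k$ with independent signs. By $(P_\infty)$, Lemma~\ref{glue} and \eqref{star}, we have $\|\Theta_bu\|\le N_\infty(b)\le C$. On the other hand,
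\[
\E\|\Theta_bu\|^2=\sum_{j,k\le n}\|V_j^2\Theta_{b_j}u_k\|^2\ge n\eta^2 ,
\]
which is a contradiction for large $n$.
\end{proof}

\begin{rem}\label{UP}
For $2\le p\le\infty$, the properties $(U_p)$ and $(P_p)$ are equivalent. For $p=\infty$ this was just shown. For $p<\infty$, property $(U_p)$ gives $(P_\infty)$ and, by the open mapping theorem, $N_p\le CN_\infty$. Hence $(P_p)$ holds. The converse follows from \eqref{star} and Remark~\ref{reg}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $s^2$ be universal, so that $(P_2)$ holds. Writing $x\in D(A^2)$ as in Lemma~\ref{factor}, we get
\[
\|x\|\le N_2(b)\|v\|_2\le C(\|x\|_*^2+\eps)^{1/2}.
\]
Hence $\|x\|\le C\|T(1)x\|$, and this extends to $X$ by density. Conversely, let the semigroup be left-invertible and $b\in\fb_\infty$. Then $\|\Theta_bu\|\le Km_b(1)\|u\|_2$ for bounded $u$ with compact support, and $m_b(1)<\infty$ by Lemma~\ref{smooth}(i).
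\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) By Remark~\ref{UP}, $(P_p)$ holds. Put
\[
G(t)=\sup\{\|T(t)x\|:\|x\|_*\le1\},\qquad t>0 .
\]
This function is lower semicontinuous, and $G(t+s)\le M\e^{-\omega s}G(t)$. Since $g\le CG$, it suffices to prove the assertions for $G$. We proceed in four steps.

\emph{Step 1: the pointwise bound.} Write $x\in D(A^2)$ as in Lemma~\ref{factor}. By Lemma~\ref{smooth}(ii) and $(P_p)$,
\[
\|T(t)x\|\le m_b(t)\|v\|_2\le Ct^{-1/\rho}(\|x\|_*^2+\eps)^{1/2},\qquad0<t\le1 .
\]
Thus $G(t)\le Ct^{-1/\rho}$ on $(0,1]$.

\emph{Step 2: localization in frequency.} For $t>0$ write $F_{t,\xi}=t^{-1}R(t^{-1}+i\xi)$ and
\[
\Gamma(t)=\sup\{\|T(t)F_{t,\xi}^2x\|:\xi\in\R,\ \|x\|_*\le1\}\le G(t).
\]
Applying Plancherel's theorem for $\|\cdot\|$ and then for $\|\cdot\|_*$, we obtain
\begin{align*}
\int_0^\infty s^4\e^{-2s/t}\|T(s+t)x\|^2ds
&=\frac{4t^6}{2\pi}\int_\R\|T(t)F_{t,\xi}^3x\|^2d\xi
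\le\frac{4t^6\Gamma(t)^2}{2\pi}\int_\R\|F_{t,\xi}x\|_*^2\,d\xi\\
&=4t^4\Gamma(t)^2\int_0^\infty\e^{-2s/t}\|T(s)x\|_*^2\,ds\le2t^5\Gamma(t)^2\|x\|_*^2 .
\end{align*}
The part of the first integral over $(0,t)$ is at least $t^5\|T(2t)x\|^2/(5\e^2M^2)$. Hence $G(2t)\le C\Gamma(t)$.

\emph{Step 3: one control vector for many scales.} Fix $L\ge2$, $n\in\N$ and $\tau\in[1,L]$, and put $t_k=\tau L^{-k}$ for $1\le k\le n$. The constants below do not depend on $L$, $n$ or $\tau$. By Step 2 there are $\lambda_k$ with $\Re\lambda_k=1/t_k$ and $x_k\in D(A^2)$ with $\|x_k\|_*<1$ such that, in the notation of Lemma~\ref{glue},
\begin{equation}\label{choice}
G(2t_k)\le C\|T(t_k)F_k^2x_k\| .
\end{equation}
Lemma~\ref{factor} gives $x_k=\Theta_{b_k}v_k$ with $N_*(b_k)\le1$ and $\|v_k\|_2\le1$. For signs $\eps=(\eps_j)$ let $b^\eps=\sum_j\eps_jV_j^2b_j$. Then $N_p(b^\eps)\le C$ by Lemma~\ref{glue} and $(P_p)$. Moreover,
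\[
T(t_k)V_k^2x_k=\E\big(\eps_kT(t_k)\Theta_{b^\eps}v_k\big).
\]
Jensen's inequality and Lemma~\ref{smooth}(ii) now give
\begin{equation}\label{many}
\sum_{k=1}^nt_k\|T(t_k)V_k^2x_k\|^\rho\le\E\sum_{k=1}^nt_k\,m_{b^\eps}(t_k)^\rho\le C .
\end{equation}

\emph{Step 4: comparison of $F_k^2$ and $V_k^2$.} Put $\eta=L^{-n}$ and
\[
J=\int_\eta^\infty G(t)^\rho dt,\qquad Q(t)=\int_0^\infty\e^{-\sigma}G(\eta+t\sigma)\,d\sigma .
\]
By Step 1 and the exponential decay of $G$, the integral $J$ is finite. Since $\rho>1$, Minkowski's inequality gives
\begin{equation}\label{mink}
\|Q\|_{L^\rho(0,\infty)}\le J^{1/\rho}\int_0^\infty\e^{-\sigma}\sigma^{-1/\rho}d\sigma\le CJ^{1/\rho}.
\end{equation}
Expand $I-\prod_{j<k}(I-F_j)^2$ as a telescoping sum with two terms for each $j$. As all $F_j$ and $I-F_j$ commute and are contractive for $\|\cdot\|_*$, we obtain
\[
F_k^2x_k-V_k^2x_k=\sum_{j<k}F_jy_{jk},\qquad\|y_{jk}\|_*\le2 .
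\]
Since $t_k\ge\eta$, the integral formula for the resolvent shows that
\[
\|T(t_k)F_jy_{jk}\|\le\frac2{t_j}\int_0^\infty\e^{-s/t_j}G(t_k+s)\,ds\le2MQ(t_j).
\]
Together with \eqref{choice}, this yields
\[
t_k^{1/\rho}G(2t_k)\le Ct_k^{1/\rho}\|T(t_k)V_k^2x_k\|+C\sum_{j<k}L^{-(k-j)/\rho}\,t_j^{1/\rho}Q(t_j).
\]
We have $\sum_{l\ge1}L^{-l/\rho}\le CL^{-1/\rho}$. Thus \eqref{many} and Young's inequality give
\[
\sum_{k=1}^nt_kG(2t_k)^\rho\le C+\frac CL\sum_{j=1}^nt_jQ(t_j)^\rho .
\]
Integrating over $[1,L]$ with respect to $d\tau/\tau$ and using \eqref{mink}, we find
\[
\int_\eta^1G(2t)^\rho dt\le C\log L+\frac CLJ .
\]
By Step 1, the integrals of $G^\rho$ over $(\eta,2\eta)$ and $(2,\infty)$ are at most $C$. Therefore $J\le C(1+\log L)+CJ/L$. Fix $L$ so large that the last term is at most $J/2$. Then $J$ is bounded independently of $n$, and letting $n\to\infty$ proves (i).

(ii) Let $N_\infty(B)\le1$, let $u$ be bounded and supported in $[0,1]$, and put $u_k=\chi_{(2^{-k},2^{-k+1})}u$. Then $\Theta_Bu_k=T(2^{-k})z_k$ with $z_k=\Theta_B(u_k(\cdot+2^{-k}))\in X$. By Lemma~\ref{smooth}(i),
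\[
\|T(1)z_k\|\le C\|u_k\|_2\le C2^{-k/\rho}\|u_k\|_p .
\]
Consequently,
\[
\|\Theta_Bu\|\le C\sum_{k\ge1}2^{-k/\rho}g(2^{-k})\|u_k\|_p .
\]
For $p<\infty$, H\"older's inequality, density and \eqref{split} show that $N_p(B)<\infty$. For $p=\infty$ we get $c_B(2^{-n})\le C\sum_{k>n}2^{-k/2}g(2^{-k})$. This tends to zero uniformly in $B$ and $U$, so Lemma~\ref{common} applies.
\end{proof}

\section{Lower bounds for unbounded generators}\label{s4}

If $A$ is bounded, then $X_{-1}=X$ and the gain $s$ is universal. For unbounded $A$ the situation is different. We begin with parabolic systems, where no Hilbert space structure is needed.

\begin{proposition}\label{parab}
Let $A$ be the unbounded generator of an exponentially stable, eventually norm continuous semigroup on a Banach space. Then, for each $\mu\in\calK$, the vectors $b$ for which $\mu$ is a gain of $\Sigma(A,b)$ form a meagre subset of $\fb_\infty$.
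\end{proposition}
\begin{proof}
Suppose not. The proofs of \eqref{Z} and of \eqref{Z} $\Rightarrow$ (iii) in Theorem~\ref{T1} are valid in Banach spaces, so (iii) holds. Choose $n\in\N$ such that $T$ is norm continuous on $[n,\infty)$, and let $F=rR(r)$. Then
\[
N_\infty((I-F)b)\le K^n\|(I-F)T(n)\|\,N_\infty(b),\qquad b\in\fb_\infty,
\]
and $\|(I-F)T(n)\|\le\int_0^\infty r\e^{-rs}\|T(n)-T(n+s)\|\,ds\to0$ as $r\to\infty$. So $F$ is invertible on $\fb_\infty$ for large $r$. It follows that $X\subset\fb_\infty=F^2\fb_\infty\subset D(A)$, and $A$ is bounded.
\end{proof}

This covers analytic semigroups. For the parabolic diagonal systems of \cite[Theorem~4.1]{JNPS} one has $\fb_\infty=X_{-1}$. Thus, if $A$ is unbounded, every $b\in X_{-1}$ has a gain, but each fixed gain fails on a residual subset of $X_{-1}$.

We return to Hilbert spaces. The next theorem is a semigroup counterpart of Rudin's observation that the $\Lambda(q)$-constants of an infinite set of integers grow at least like $\sqrt q$, see \cite{Ru60}.

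\begin{theorem}\label{T4}
If $A$ is unbounded, then every universal gain $\mu$ for $A$ satisfies
\[
\liminf_{s\to\infty}\frac{\mu(s)}{s\sqrt{\log s}}>0 .
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{parab} and Theorem~\ref{you}, $\|R(i\xi)\|$ does not tend to zero as $|\xi|\to\infty$. Hence there are $C_0>0$, real numbers $\xi_k$ with $|\xi_k|\to\infty$ and unit vectors $x_k\in D(A)$ with $\|(i\xi_k-A)x_k\|\le C_0$. It follows that
\begin{equation}\label{quasi}
\|T(t)x_k-\e^{i\xi_kt}x_k\|\le MC_0t,\qquad\|R(i\xi)x_k\|\le\frac C{1+|\xi-\xi_k|},
\end{equation}
where the second estimate uses $i(\xi-\xi_k)R(i\xi)x_k=x_k-R(i\xi)(i\xi_k-A)x_k$. Let $t_0=1/(4MC_0)$ and
\[
E_n=\{t\in(0,t_0):|\e^{i\xi_kt}-1|<1/4\ \text{for }1\le k\le n\}.
\]
The arc $|z-1|<1/4$ occupies more than $1/13$ of the unit circle, and each $E_n$ is a finite union of intervals. Passing recursively to a subsequence, we can therefore arrange that
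\[
|\xi_1|\ge1,\qquad|\xi_{k+1}|\ge2|\xi_k|,\qquad|E_n|\ge13^{-n}t_0 .
\]
For each $\xi\in\R$ we have $|\xi-\xi_k|\ge|\xi_k|/4$ for all but at most one $k$. By \eqref{quasi} and Theorem~\ref{T1}(iv), all vectors $b=\sum_{k\le n}\eps_kx_k$ thus satisfy $N_\infty(b)\le C$.

If $E\subset E_n$ and $k\le n$, then $\|T(t)x_k-x_k\|\le1/2$ on $E$, and so $\|\Theta_{x_k}\chi_E\|\ge|E|/2$. Averaging over the signs, we find one of the vectors $b$ with $\|\Theta_b\chi_E\|\ge\sqrt n\,|E|/2$.

By the Banach--Steinhaus theorem there is $K$ such that $\|\Theta_bu\|\le KN_\infty(b)$ for all $b\in\fb_\infty$ and all bounded, compactly supported $u$ with $\int\mu(|u|)\le1$. Apply this to $u=s\chi_E$ with $|E|=\min\{1/\mu(s),13^{-n}t_0\}$. We obtain
\[
s\sqrt n\,\min\{1/\mu(s),13^{-n}t_0\}\le CK,\qquad s>0,\ n\in\N .
\]
Take $n=\lfloor\log s/\log13\rfloor$. Then $s\sqrt n\,13^{-n}t_0\ge\sqrt n\,t_0>CK$ for large $s$. The minimum must therefore equal $1/\mu(s)$, and $\mu(s)\ge s\sqrt n/(CK)$.
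\end{proof}

\section{Some examples}\label{s5}

Let $S_tx=x(\cdot-t)$ denote the right shift. The first two examples show that neither condition in Theorem~\ref{T3} can be improved in terms of the size of $g$.

\begin{example}[The necessary condition is optimal]\label{ex1}
Let $w\colon(0,\infty)\to[1,\infty)$ be continuous and nonincreasing, with $w=1$ on $[1,\infty)$. On $X=L^2((0,\infty),w(s)^2ds)$ consider $T(t)=\e^{-t}S_t$. Then
\[
\|T(t)\|\le\e^{-t},\qquad g(t)=\e^{1-t}w(t),\qquad\|x\|_*^2=\|x\|_2^2/(2\e^2),
\]
where $\|\cdot\|_2$ is the unweighted norm. We claim that, for $2<p\le\infty$,
\[
A\text{ has property }(U_p)\iff w\in L^\rho(0,1).
\]
Necessity is Theorem~\ref{T3}(i). For the converse, let $b\in X$, let $u\in L^p$ be supported in $[0,1]$, and put $y=\Theta_bu$. On $(0,\delta)$ the function $y$ agrees with $\Theta_b(\chi_{(0,\delta)}u)$. Hence
\[
\int_0^\delta|y|^2ds\le2\e^2N_*(b)^2\int_0^\delta|u|^2ds,\qquad0<\delta\le\infty .
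\]
The nonempty sets $\{w^2>\sigma\}$ are intervals of this form. Integration over $\sigma>0$ gives
\[
\|y\|^2\le2\e^2N_*(b)^2\|wu\|_2^2\le2\e^2N_*(b)^2\|w\|_{L^\rho(0,1)}^2\|u\|_p^2 .
\]
So $(P_p)$ holds, and the claim follows from Remark~\ref{UP}.

For $w(\zeta)=\max\{1,\zeta^{-\alpha}\}$ with $\alpha>0$, multiplication by $w$ turns this semigroup into that of the transport equation
\[
z_t(\zeta,t)+z_\zeta(\zeta,t)+\Big(1+\frac\alpha\zeta\chi_{(0,1)}(\zeta)\Big)z(\zeta,t)=0
\]
on $L^2(0,\infty)$, with no inflow at $\zeta=0$. This semigroup is not left-invertible. It has a universal gain if and only if $\alpha<1/2$, and in that case $s^p$ is universal if and only if $p>2/(1-2\alpha)$. If instead $w(t)=t^{-1/2}/\log(1/t)$ near $0$, then a universal gain exists, but no power is universal.
\end{example}

\begin{example}[The sufficient condition is optimal]\label{ex2}
Let $2<p\le\infty$, let $w$ be as above, put $w_k=w(2^{-k})$, and suppose that $\sum_k(2^{-k/\rho}w_k)^{p'}=\infty$. We construct a semigroup on a Hilbert space with
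\[
\|T(t)\|\le\e^{-t},\qquad w_k\le g(2^{-k})\le4w_k\quad(k\ge0),
\]
whose generator does not have property $(U_p)$.

Put $\gamma_k=w_k-w_{k-1}\ge0$. Since $w_k=1+\sum_{j=1}^k\gamma_j$, Young's inequality shows that
\begin{equation}\label{div}
(2^{-k/\rho}\gamma_k)_{k\ge1}\notin\ell^{p'} .
\end{equation}
Fix $n\in\N$, and let $\delta=2^{-n}$ and $I_k=\{j\in\N:2^{n-k}<j\le2^{n-k+1}\}$ for $1\le k\le n$. On each $I_k$ choose Rudin--Shapiro signs $\eps_j$, see Theorem~\ref{harm}(i). For $x\in L^2(0,\infty)$ define
\[
(H_nx)(s)=\sum_{k=1}^n\gamma_k2^{-(n-k)/2}\sum_{j\in I_k}\eps_j\,x(j\delta-s),\qquad s>0 .
\]
By Plancherel's theorem the $k$th summand has norm at most $\sqrt2\gamma_k\|x\|_2$, and it vanishes for $s>2^{-k+1}$. Moreover, $H_nS_tx=(H_nx)(\cdot+t)$ on $(0,\infty)$. Consequently,
\[
\|H_nS_tx\|_2\le\|H_nx\|_2,\qquad H_nS_1=0,\qquad\|H_nS_{2^{-k}}\|\le\sqrt2\,(w_k-1).
\]
Let $Y_n$ be $L^2(0,\infty)$ with the equivalent norm $(\|x\|_2^2+\|H_nx\|_2^2)^{1/2}$, and let $Y_0$ be the space from Example~\ref{ex1}. On $X=\bigoplus_{n\ge0}Y_n$, let $T(t)$ act as $\e^{-t}S_t$ in each component. Then $\|T(t)\|\le\e^{-t}$, and for $x\in Y_n$, $n\ge1$,
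\[
\|T(2^{-k})x\|\le\sqrt2\,w_k\|x\|_2=\sqrt2\,\e\,w_k\|T(1)x\| .
\]
Together with the formula for $g$ on $Y_0$, this gives the stated bounds on $g$.

For $\alpha_1,\dots,\alpha_n\ge0$ put
\[
f=\sum_{k=1}^n\alpha_k2^{k/p}\sum_{j\in I_k}\eps_j\chi_{((j-1)\delta,j\delta)} .
\]
Then $\|f\|_p=\|\alpha\|_p$, and $H_nf=\sum_k\gamma_k2^{(n-k)/2}\alpha_k2^{k/p}$ on $(0,\delta)$. Hence
\[
\|f\|_{Y_n}\ge\sum_{k=1}^n2^{-k/\rho}\gamma_k\alpha_k .
\]
Let $b_h=h^{-1}\chi_{(0,h)}\in Y_n$. Since $\Theta_{b_h}u=b_h*(\e^{-\cdot}u)$ and $\|x\|_*\le\|x\|_2$ on $Y_n$, we have $N_*(b_h)\le1$. For $u(s)=\e^sf(s)$ we have $\|u\|_p\le\e\|\alpha\|_p$, and $\Theta_{b_h}u\to f$ in $Y_n$ as $h\searrow0$. Thus $(P_p)$ would imply
\[
\sum_{k=1}^n2^{-k/\rho}\gamma_k\alpha_k\le C\|\alpha\|_p
\]
for all $n$ and $\alpha$, contrary to \eqref{div}. By Remark~\ref{UP}, $(U_p)$ fails.

If $w(t)=t^{-1/\rho}(\log(1/t))^{-1/p'}$ near $0$, then both examples apply, because $\rho>p'$. They give two semigroups with comparable functions $g$, exactly one of which has property $(U_p)$.
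\end{example}

\begin{example}[The lower bound is attained]\label{ex3}
Let $\Lambda\subset\Z$ be infinite, $X=\ell^2(\Lambda)$ and $Ae_n=(-1+in)e_n$. For $u$ supported in $[0,2\pi]$,
\[
\|\Theta_bu\|^2=\sum_{n\in\Lambda}|b_n|^2\Big|\int_0^{2\pi}\e^{ins}\e^{-s}u(s)\,ds\Big|^2 .
\]
Also $|b_n|\le\|R(in)b\|\le N_\infty(b)$. With Bessel's inequality, this shows that $\fb_\infty=\fb_2=\ell^\infty(\Lambda)$.

First let $\Lambda=\{2^k:k\in\N\}$ and $\mu(s)=s\sqrt{\log(\e+s)}$. For bounded $u\ne0$ with compact support, Theorem~\ref{harm}(ii) and \eqref{split} give
\[
\|\Theta_bu\|\le C\|b\|_\infty(1+a),\qquad a=\int_0^\infty\mu(|u(s)|)\,ds .
\]
We have $\mu(rs)\le r^2\mu(s)$ for $r\ge1$. Applying the estimate to $ru$ with $r=\max\{1,a^{-1/2}\}$, we obtain $\|\Theta_bu\|\le C\|b\|_\infty(\sqrt a+a)$. Hence $\mu$ is a universal gain, and Theorem~\ref{T4} is sharp. In particular, $p_A=1$.

For general $\Lambda$ and $1<p<2$, duality shows that $\fb_p=\fb_\infty$ if and only if $\Lambda$ is a $\Lambda(p')$-set. By Theorem~\ref{harm}(iii), every $p_A\in(1,2)$ occurs, and $\Lambda=\Z$ gives $p_A=2$. Together with Example~\ref{ex1}, this shows that every number in $[1,\infty]$ is the critical exponent of an unbounded generator.
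\end{example}

\section{Conclusions and outlook}

For exponentially stable semigroups on Hilbert spaces and scalar inputs, we have characterized when the Orlicz space and the gain in the theorems of \cite{JNPS,APS} can be chosen independently of the control operator. This requires that the backward estimate \eqref{g} hold with a square integrable $g$. For the quadratic gain, boundedness of $g$ is necessary and sufficient. For larger exponents, Examples~\ref{ex1} and~\ref{ex2} show that no criterion depending only on the order of $g$ can close the gap between the two conditions in Theorem~\ref{T3}.

Two questions remain open. We do not know whether a universal gain for scalar inputs always yields one for all Hilbert input spaces; this is the case under \eqref{suff}. Moreover, the proofs of the backward estimates rely on Plancherel's theorem, and we do not know what replaces the condition $g\in L^2(0,1)$ on other Banach spaces.

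\appendix
\section{Results from harmonic analysis and semigroup theory}

Here $H^2$ and $H^\infty$ are the Hardy spaces of the upper half-plane.

\begin{theorem}[{\cite[Chapter II]{Ga}}]\label{outer}
If $\psi>0$ is measurable on $\R$ and $\psi$, $1/\psi$ are bounded, then there is $h$ with $h,1/h\in H^\infty$ and $|h|=\psi$ almost everywhere on $\R$. Every element of $H^2$ has the form $\xi\mapsto\int_0^\infty\e^{i\xi s}f(s)\,ds$ with $f\in L^2(0,\infty)$.
\end{theorem}

\begin{theorem}[{You \cite{You}, see \cite[Theorem II.4.20]{EN}}]\label{you}
An exponentially stable $C_0$-semigroup on a Hilbert space is norm continuous for $t>0$ if and only if $\|R(i\xi)\|\to0$ as $|\xi|\to\infty$.
\end{theorem}

For $2<q<\infty$, a set $\Lambda\subset\Z$ is a \emph{$\Lambda(q)$-set} if the $L^q$- and $L^2$-norms on $(0,2\pi)$ are equivalent on the trigonometric polynomials with frequencies in $\Lambda$.

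\begin{theorem}\label{harm}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item \textup{(Rudin and Shapiro, see \cite{Ru59})} If $N$ is a power of $2$, there are signs $\eps_j$ with $|\sum_{j=1}^N\eps_j\e^{ij\xi}|\le\sqrt{2N}$ for all $\xi\in\R$.
\item \textup{(Zygmund \cite[Chapter XII, \S7]{Zy})} There is an absolute constant $C$ such that, for $f\in L^1(0,2\pi)$,
\[
\Big(\sum_{k\ge1}\Big|\int_0^{2\pi}\e^{i2^ks}f(s)\,ds\Big|^2\Big)^{1/2}\le C+C\int_0^{2\pi}|f|\sqrt{\log^+|f|}\,ds .
\]
\item \textup{(Bourgain \cite{Bo})} For every $2<q<\infty$ there is a $\Lambda(q)$-set that is not a $\Lambda(r)$-set for any $r>q$.
\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}
\bibitem{APS} S.~Arora, P.~Preu{\ss}ler and F.~L.~Schwenninger, \emph{ISS and integral ISS coincide for linear systems with bounded inputs}, arXiv:2609.40348, 2026.
\bibitem{Bo} J.~Bourgain, \emph{Bounded orthogonal systems and the $\Lambda(p)$-set problem}, Acta Math. 162 (1989), 227--245.
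\bibitem{EN} K.-J.~Engel and R.~Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, 2000.
\bibitem{Ga} J.~B.~Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.
\bibitem{HW} S.~Hansen and G.~Weiss, \emph{New results on the operator Carleson measure criterion}, IMA J. Math. Control Inform. 14 (1997), 3--32.
\bibitem{JNPS} B.~Jacob, R.~Nabiullin, J.~R.~Partington and F.~L.~Schwenninger, \emph{Infinite-dimensional input-to-state stability and Orlicz spaces}, SIAM J. Control Optim. 56 (2018), 868--889.
\bibitem{JPPRS} B.~Jacob, J.~R.~Partington, S.~Pott, E.~Rydhe and F.~L.~Schwenninger, \emph{Laplace--Carleson embeddings and infinity-norm admissibility}, Anal. Math. Phys. 16 (2026), No.~75; arXiv:2109.11465.
\bibitem{JSZ} B.~Jacob, F.~L.~Schwenninger and H.~Zwart, \emph{On continuity of solutions for parabolic control systems and input-to-state stability}, J. Differential Equations 266 (2019), 6284--6306.
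\bibitem{MP} A.~Mironchenko and C.~Prieur, \emph{Input-to-state stability of infinite-dimensional systems: recent results and open questions}, SIAM Rev. 62 (2020), 529--614.
\bibitem{PS} P.~Preu{\ss}ler and F.~L.~Schwenninger, \emph{Implications of structured continuous maximal regularity}, arXiv:2605.12121, 2026.
\bibitem{Ru59} W.~Rudin, \emph{Some theorems on Fourier coefficients}, Proc. Amer. Math. Soc. 10 (1959), 855--859.
\bibitem{Ru60} W.~Rudin, \emph{Trigonometric series with gaps}, J. Math. Mech. 9 (1960), 203--227.
\bibitem{So89} E.~D.~Sontag, \emph{Smooth stabilization implies coprime factorization}, IEEE Trans. Automat. Control 34 (1989), 435--443.
\bibitem{So98} E.~D.~Sontag, \emph{Comments on integral variants of ISS}, Systems Control Lett. 34 (1998), 93--100.
\bibitem{We} G.~Weiss, \emph{Two conjectures on the admissibility of control operators}, in: Estimation and Control of Distributed Parameter Systems, Birkh\"auser, 1991, 367--378.
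\bibitem{You} P.~You, \emph{Characteristic conditions for a $C_0$-semigroup with continuity in the uniform operator topology for $t>0$ in Hilbert space}, Proc. Amer. Math. Soc. 116 (1992), 991--997.
\bibitem{Zw} H.~Zwart, \emph{Sufficient conditions for admissibility}, Systems Control Lett. 54 (2005), 973--979.
\bibitem{Zy} A.~Zygmund, \emph{Trigonometric Series}, Vol.~II, 2nd ed., Cambridge University Press, 1959.
\end{thebibliography}

\end{document}
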